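# Limits to borrowing strength across scales in mixed scale graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much can be gained by estimating a graph on $H$ regions jointly from $K$ measurement scales, when unknown between scale edges link the scales inside each region. The data are $n$ independent Gaussian vectors. The eigenvalues, the degrees of the region graph and the numbers of subregions per scale are bounded, and $\log H$ is at most a small multiple of $n$. If an edge has the same weight at all scales (fused similarity), the weakest recoverable edge is of order $[\log H/\{n\min(n,K)\}]^{1/2}$, so the gain stops at about $n$ scales. If the weights may vary (group similarity), further scales make minimax recovery harder. For fixed $H$, the recoverable root mean square weight falls to order $n^{-3/4}$ at $K\asymp n$, and is again of order at least $n^{-1/2}$ for $K\ge n^2$. A polynomial time algorithm matches the lower bounds for all $K$ in the fused case, and in the group case when $(n+K)\log(Hn)\log^4n$ is at most a small multiple of $n^2$.

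*Keywords:* Mixed scale data; Fused and group similarity; Minimax lower bound; Between scale edges.

## 1 Introduction

The motivation for this work is the mixed scale joint graphical lasso (msJGL) of Pircalabelu *and others* (2016). In their setting $H$ brain regions are measured at $K$ coarseness scales on the same $n$ occasions. Within scale edges carry the connectivity of interest, and a fused or group penalty makes them similar across scales. Between scale edges are allowed only among parts of the same region. Their Proposition 1 bounds the squared Frobenius error by a multiple of $(p_n+s_n)n^{-1}\log p_n$, for dimension $p_n$ and $s_n$ non-zero off-diagonal entries. Per non-zero entry this is the error $(n^{-1}\log p_n)^{1/2}$ of a single graphical lasso, and it does not improve when the scales are similar.

We have two aims. The first is to bound the improvement that any estimator can obtain from similarity. The second is to show that the bound can be attained. Under the conditions of Section 2, for fixed $H$ and large $n$, the weakest recoverable edge has the following order.

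| Number of scales | Fused similarity | Group similarity |
|---|---|---|
| $1\le K\le n$ | $(nK)^{-1/2}$ | $n^{-1/2}K^{-1/4}$ |
| $n\le K\le cn^2/\log^5n$ | $n^{-1}$ | $n^{-1}K^{1/4}$ |
| $K\ge n^2$ | $n^{-1}$ | at least $n^{-1/2}$ |

Joint estimation can thus improve the exponent $1/2$ to $1$ in the fused case and to $3/4$ in the group case, and no further. The between scale edges cause these limits: without them the threshold tends to zero as $K\to\infty$ with $n$ fixed. Simply discarding scales is no remedy, because the graph is defined conditionally on all of them.

Fused and group penalties for independent classes are due to Danaher *and others* (2014). For independent networks, Ren *and others* (2016) give optimal tests for a shared edge; their test for arbitrary signs requires $K^2=o(n)$. Liu *and others* (2024) obtain a square root gain from pooling matrix-variate recordings. Kronecker sum models (Greenewald *and others*, 2019) allow dependent scales, but with the same between scale structure in every region. Kolar *and others* (2014) and Ma *and others* (2017) allow unrestricted blocks inside groups of variables, and their guarantees would here need $n$ of order at least $K^2$. Pircalabelu *and others* (2020) address the selection of a single scale.

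Our lower bounds for $K\le n$ use standard mixtures (Ingster and Suslina, 2003; Ren *and others*, 2016). To our knowledge, the lower bounds for $K>n$ and the matching upper bounds with unrestricted between scale edges are new.

## 2 Notation

At each of the $K$ scales, each of the $H\ge3$ regions consists of between $1$ and $L$ nodes, according to a known design. We observe $n$ independent copies of $X\sim N(0,\Theta^{-1})$. The block of $\Theta=(\theta_{ij})$ that joins all nodes of region $h$ to all nodes of region $g$ is $\Theta_{hg}$. The *region graph* has an edge between $h\ne g$ when $\Theta_{hg}\ne0$, and $\mathrm{ne}(h)$ is the set of neighbors of $h$.

**Definition 1.** The *group class* $\mathcal G(\mu)$ consists of the matrices $\Theta$ such that:

(a) all eigenvalues lie in $[1/M,M]$;

(b) $\theta_{ij}=0$ whenever nodes $i$ and $j$ differ in both region and scale;

(c) the region graph has degrees at most $d$, and each of its edges has *strength* $K^{-1/2}\|\Theta_{hg}\|_F\ge\mu$.

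The *fused class* $\mathcal F(\mu)\subset\mathcal G(\mu)$ also requires that, for each $h\neq g$, the within scale entries of $\Theta_{hg}$ share one value over all scales. The class $\mathcal G_0(\mu)\subset\mathcal G(\mu)$ requires that there are no between scale edges.

Condition (b) is the zero pattern of msJGL. Condition (a) is the analogue of its eigenvalue assumption, placed on the unexpanded matrix. The blocks $\Theta_{hh}$ need not be sparse.

**Definition 2.** The threshold $\mu_G$ is the infimum of the $\mu>0$ for which some estimator returns the region graph with probability at least $3/4$ under every $\Theta\in\mathcal G(\mu)$. The thresholds $\mu_F$ and $\mu_0$ are defined likewise from $\mathcal F(\mu)$ and $\mathcal G_0(\mu)$.

Throughout, $d\ge2$, $L\ge1$ and $M\ge4L$ are fixed, and positive constants $c,c_0,C,C_1$ depend only on them. We put
$$\ell=\log H,\qquad n_*=n\min(n,K).$$
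The Euclidean, maximum and operator norms are $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$. For a random variable or vector $Z$ we write $[Z]_r=(\mathrm E|Z|^r)^{1/r}$.

## 3 Estimation method

We remove the blocks $\Theta_{hh}$ algebraically instead of estimating them. Fix a region $h$ and a non-empty set $S\supseteq\mathrm{ne}(h)$ of at most $2d$ other regions. Let $\Sigma$ be the covariance matrix of the nodes in $S\cup\{h\}$. Its eigenvalues lie in $[1/M,M]$. By the Schur complement formula, $\Sigma^{-1}$ agrees with $\Theta$ in the rows of region $h$.

For $g\in S$ let $\mathcal I_g$ be the set of pairs $(i,j)$ of nodes at a common scale, with $i$ in $h$ and $j$ in $g$. Let $\mathcal I=\bigcup_g\mathcal I_g$ and $\omega=(\theta_{ij})_{(i,j)\in\mathcal I}$. The subvector $\omega_g$ satisfies $|\omega_g|=\|\Theta_{hg}\|_F$.

For $u\in\mathbb R^{\mathcal I}$ let $A(u)$ have entry $u_{ij}$ at $(i,j)\in\mathcal I$, entry $-u_{ij}$ at $(j,i)$, and zeros elsewhere. Each row has at most $2dL$ non-zero entries, so $\|A(u)\|\le C|u|_\infty$. For a square matrix $B$ define $\mathcal D(B)\in\mathbb R^{\mathcal I}$ by $\mathcal D(B)_{ij}=(B_{ij}-B_{ji})/2$. Then $\langle v,\mathcal D(B)\rangle=\frac12\mathrm{tr}\{A(v)^{\mathsf T}B\}$.

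Let $\Pi$ be the coordinate projection on region $h$. Since $\Pi\Sigma^{-1}-\Sigma^{-1}\Pi=A(\omega)$,
$$\Sigma A(\omega)\Sigma=\Sigma\Pi-\Pi\Sigma.\tag{1}$$
This is the differential network equation of Zhao *and others* (2014), applied to the data and to their copy with the signs in region $h$ reversed. Ma *and others* (2017) use a related equation.

Put $\Gamma u=\mathcal D\{\Sigma A(u)\Sigma\}$. The trace formula shows that $\Gamma$ is symmetric with eigenvalues in $[M^{-2},M^2]$. From the uncentered empirical covariance matrices $\hat\Sigma,\hat\Sigma'$ of two disjoint batches of $b$ observations, form
$$\hat f(u)=\mathcal D\{\hat\Sigma A(u)\hat\Sigma'-\hat\Sigma\Pi+\Pi\hat\Sigma\}=\Gamma(u-\omega)+\xi(u).\tag{2}$$
By (1), the noise $\xi(u)$ has mean zero.

## 4 Algorithm for recovering the region graph

The algorithm takes $d$, $M$ and $\mu$ as input, and runs in polynomial time for fixed $d$. Its search over candidate neighborhoods follows Misra *and others* (2020). Step 1 is carried out for every $h$ and every non-empty set $S$ of at most $2d$ other regions.

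*Step 1, fused class.* Take $b=\lfloor n/2\rfloor$. Let $\mathcal P$ project on the vectors that are constant on each $\mathcal I_g$. Solve $\mathcal P\hat f(\hat u)=0$ with $\hat u=\mathcal P\hat u$, taking $\hat u=0$ if the system is singular. Put $w(h,g,S)=|\hat u_g|^2$.

*Step 1, group class.* Let $\delta=(1-M^{-4})^{1/2}$, and let $T$ be the least integer with $\delta^T\le1/n$. Starting from $u_0=0$, compute
$$u_s=u_{s-1}-M^{-2}\hat f_s(u_{s-1}),\qquad s=1,\dots,T,$$
where $\hat f_s$ uses two fresh batches of size $b_s=\lfloor n/\{8(T-s+1)^2\}\rfloor$. This needs fewer than $n/2$ observations. Put $\hat u=u_T$, and repeat on unused observations to obtain $\hat u'$. Put $w(h,g,S)=\langle\hat u_g,\hat u'_g\rangle$.

*Step 2.* For $h<g$, omit the edge if there is a set $S_0$ of at most $d$ regions other than $h$ such that $w(h,g,S)<K\mu^2/2$ for every candidate $S\supseteq S_0\cup\{g\}$. Otherwise include the edge.

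## 5 The least favorable priors

We define priors on three regions with one node per scale, and specify concentration matrices by their quadratic forms. For any quantity attached to regions 1 and 2, write $x_\pm=(x_1\pm x_2)/\sqrt2$. The baseline at one scale is the path $1-3-2$,
$$q(x)=x_1^2+x_2^2+x_3^2-x_3(x_1+x_2)=\tfrac12x_+^2+x_-^2+(x_3-x_+/\sqrt2)^2 .$$
Each construction has a null prior without the edge $1-2$ and an alternative prior with it. The parameter $t>0$ is small. For an integer $m\le K/2$, the vectors $z_i,y_i\in\mathbb R^m$ collect region $i$ at scales $1,\dots,m$ and $m+1,\dots,2m$, respectively.

**Prior A.** The null is $q$ at every scale. The alternative replaces $x_+^2/2$ at scale $k$ by $x_+^2/\{2(1+\epsilon_kt)\}$. The $\epsilon_k$ are all $1$ for the fused class, and are independent uniform signs for the group class. The entry joining regions 1 and 2 is $-\epsilon_kt/\{4(1+\epsilon_kt)\}$.

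**Prior B (fused class).** The null is again $q$ at every scale. Let $m=2\lfloor K/4\rfloor$, and let $U$ be a Haar unitary matrix of order $m/2$, regarded as a real orthogonal matrix of order $m$. Let $\alpha_\pm>0$ solve $\alpha_+-t/\alpha_+=1/2$ and $\alpha_--t/\alpha_-=1$. The alternative replaces $\frac12x_+^2+x_-^2$ by $\alpha_+x_+^2+\alpha_-x_-^2$ at every scale, and adds
$$-2\sqrt t\,(z_1^{\mathsf T}Uy_1+z_2^{\mathsf T}Uy_2)=-2\sqrt t\,(z_+^{\mathsf T}Uy_++z_-^{\mathsf T}Uy_-).$$
The entry joining regions 1 and 2 is $t(\alpha_+^{-1}-\alpha_-^{-1})/2=t/2+O(t^2)$ at every scale.

**Prior C (group class).** Let $m=\lfloor K/2\rfloor$, and let $\nu$ be the law of an $m\times m$ matrix with independent $N(0,t/m)$ entries. Write $q(z)$ for the sum of $q$ over the first $m$ scales. Variables not appearing below are independent standard normal. The null is
$$q(z)+(1-t/2)^{-1}\sum_{i=1,2}|y_i-\Lambda_i^{\mathsf T}z_i|^2,\qquad \Lambda_1,\Lambda_2\sim\nu\text{ independent}.\tag{3}$$
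For the alternative, put
$$\beta=\frac{t}{(1+t)(1+2t)},\qquad\kappa=\frac{2\beta t}{1+\beta+2\beta t}\le2t^2,$$
and let $\Theta_\Lambda$ be the matrix of the form
$$q(z)+\sum_{i=1,2}|y_i-\Lambda^{\mathsf T}z_i|^2+\beta|y_+|^2-\tfrac\kappa2|z_+|^2.\tag{4}$$
It is positive definite for every $\Lambda$. Draw $\Lambda$ from the law proportional to $(\det\Theta_\Lambda)^{-n/2}\nu(d\Lambda)$. Then multiply the $m$ coordinates of $y_2$ by independent uniform signs, common to all observations. The entry joining regions 1 and 2 is $\pm\beta/2$ at scales $m+1,\dots,2m$.

In (4) the common matrix $\Lambda$ creates a correlation between $y_1$ and $y_2$ that offsets the direct edge. The factor $(\det\Theta_\Lambda)^{-n/2}$ cancels the normalizing constant of the likelihood, which makes the mixture explicit. Dense random coefficients also underlie lower bounds for explained variance in regression (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Here the coefficients are large enough to be detected, so both hypotheses are taken to be mixtures.

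## 6 Theoretical properties

There is a constant $c_0>0$ such that the following statements hold for every design, whenever $\ell\le c_0n$.

**Proposition 1.** *For every $K$,*
$$\mu_F^2\ge c\,\frac{\ell}{n_*},\qquad\quad
\mu_G^2\ge\begin{cases}c\,(\ell+\sqrt{K\ell})/n_*&\text{if }K\le n^2/\ell,\\ c/n&\text{if }K>n^2/\ell.\end{cases}$$

**Proposition 2.** *For every $K$, $\mu_F^2\le C\ell/n_*$. If*
$$(n+K)\log(Hn)\log^4n\le c_0n^2,\tag{5}$$
*then $\mu_G^2\le C(\ell+\sqrt{K\ell})/n_*$. The algorithm of Section 4 attains both bounds.*

**Proposition 3.** *For every $K$, $\mu_0^2\le C\ell^C/(n\sqrt K)$.*

In particular, if (5) holds at $K=n$, then
$$\inf_K\mu_F\asymp\frac{(\log H)^{1/2}}{n},\qquad\inf_K\mu_G\asymp\frac{(\log H)^{1/4}}{n^{3/4}}.$$
As $n\to\infty$, the second order is attained only for $K\asymp n$. The lower bounds cover msJGL with any data-driven tuning or thresholding.

The proofs use three standard Gaussian facts. First, a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Second, for $a\le m$, the singular values of an $a\times m$ standard Gaussian matrix lie within $\sqrt a+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Third, for symmetric $F,F'$ of operator norm at most $1/2$, the likelihood ratios of $N(0,I+F)$ and $N(0,I+F')$ to $N(0,I)$ have, under the latter, inner product
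$$\det(I-FF')^{-1/2}\le\exp\{\tfrac12\mathrm{tr}(FF')+\|F\|_F^2\|F'\|_F^2\}.\tag{6}$$
The determinant comes from a Gaussian integral, and the inequality from the series of the logarithm.

Call a matrix on three unsplit regions *admissible* if it belongs to the class under study and has eigenvalues in $[1/4,2]$. Let $P$ and $Q$ be the laws of the whole sample on these regions, averaged over the null and the alternative prior.

**Lemma 1.** *Suppose that the null prior is admissible with probability at least $1-0.05/H$, and the alternative with probability at least $0.95$. Suppose also that some law $\tilde Q$ satisfies $\mathrm{TV}(Q,\tilde Q)\le0.05$ and $1+\chi^2(\tilde Q,P)\le e^{\ell/500}$. Then the threshold of the class is at least $\mu$, for every design.*

*Proof.* First take the unsplit design. Form $H'=\lfloor H/3\rfloor\ge H/5$ independent triples of regions, and let the remaining variables be independent standard normal. Under hypothesis 0, all triples are drawn from the null prior. Under hypothesis 1, one uniformly chosen triple is drawn from the alternative instead.

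With $\tilde Q$ in place of $Q$, the $\chi^2$ divergence between the hypotheses is
$$\chi^2(\tilde Q,P)/H'\le5(H^{1/500}-1)/H\le0.01.$$
Their actual total variation distance is therefore at most $0.05+0.05$. An estimator with error probability at most $1/4$ on the class would give a test with both errors at most $0.3$, which requires distance at least $0.4$.

For a general design, let $\Phi$ be the matrix that sums the nodes of each region within each scale. Replace each $\Theta$ by
$$\Phi^{\mathsf T}\Theta\Phi+I-\Phi^{\mathsf T}(\Phi\Phi^{\mathsf T})^{-1}\Phi .$$
Then $\Phi X$ has concentration matrix $\Theta$, and the contrasts are independent of it with a fixed law. The testing problem is thus unchanged. So are the region graph, condition (b) and the fused property. Strengths do not decrease, and eigenvalues in $[1/4,2]$ become eigenvalues in $[1/4,2L]$. □

*Proof of Proposition 1.* In all three constructions every edge has strength at least $\mu=t/5$ for small $t$. The eigenvalues of $q$ are $1$ and $1\pm2^{-1/2}$, so perturbations of norm at most $0.04$ keep them in $[1/4,2]$. Priors A and B are therefore admissible for small $t$. Each choice of $t$ below is small when its constant $c$ is, because $\ell\le n$. The conditional law of region 3 given regions 1 and 2 is the same under null and alternative, so we omit that region from the divergences.

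*Prior A.* With $\epsilon'$ an independent copy of $\epsilon$, (6) gives
$$1+\chi^2(Q,P)=\mathrm E\prod_k(1-\epsilon_k\epsilon'_kt^2)^{-n/2}.$$
For equal signs this is at most $\exp(nKt^2)$. For random signs it is at most $\{e^{nt^4}\cosh(nt^2/2)\}^K\le\exp(2Kn^2t^4)$. Taking $t^2=c\ell/(nK)$ and $t^4=c\ell/(Kn^2)$, respectively, Lemma 1 yields
$$\mu_F^2\ge c\ell/(nK),\qquad\mu_G^2\ge c\sqrt{K\ell}/(nK).\tag{7}$$

*Prior B.* Put $\rho_\pm=\sqrt t/\alpha_\pm$, so that $\rho_\pm^2\le4t$. Given $U$, the vectors $(z_+,y_+)/\sqrt2$ and $(z_-,y_-)$ are independent, with covariance matrices
$$I+\rho_\pm\begin{pmatrix}0&U\\U^{\mathsf T}&0\end{pmatrix}.$$
Under the null both are standard normal. The at most three remaining scales contribute a factor at most $e^{Cnt^2}$ to $1+\chi^2$.

For an independent copy $U'$, the product $UU'^{\mathsf T}$ is again Haar unitary. The real determinant of a complex matrix is the squared modulus of its complex determinant. Hence (6) gives
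$$1+\chi^2(Q,P)\le e^{Cnt^2}\,\mathrm E\Big|\prod_{i=1}^{2n}\det\nolimits_{\mathbb C}(I-x_iU)^{-1}\Big|^2,$$
where $n$ of the $x_i$ equal $\rho_+^2$ and the others equal $\rho_-^2$.

We evaluate this by the character method of Bump and Gamburd (2006). Cauchy's identity for Schur polynomials is $\prod_{i,j}(1-x_ix'_j)^{-1}=\sum_\lambda s_\lambda(x)s_\lambda(x')$. Evaluated at the eigenvalues of $U$, the $s_\lambda$ with at most $m/2$ parts are orthonormal, and the others vanish. The last expectation is therefore at most
$$\sum_\lambda s_\lambda(x)^2=\prod_{i,j}(1-x_ix_j)^{-1}\le(1-16t^2)^{-4n^2}.$$
Thus $1+\chi^2(Q,P)\le e^{Cn^2t^2}$ for every $K$. Taking $t^2=c\ell/n^2$ and combining with (7) gives
$$\mu_G^2\ge\mu_F^2\ge c\ell/n_*.\tag{8}$$

*Prior C.* Let $K\ge400n$, so that $m\ge200n$, and take
$$t^4=c\min(m\ell/n^4,\;n^{-2}).\tag{9}$$

(i) *Admissibility.* Eliminating $y$ from (4) shows that $\det\Theta_\Lambda$ is proportional to $\det(I+\beta'\Lambda\Lambda^{\mathsf T})$, where $\beta'=2\beta/\{(1+\beta)(1-\kappa)\}\le3t$. The weight $\det(I+\beta'\Lambda\Lambda^{\mathsf T})^{-n/2}$ is at most one. By Jensen's inequality, its mean under $\nu$ is at least $\exp(-n\beta'tm/2)\ge e^{-m}$.

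For small $t$ we have $\nu(\|\Lambda\|>0.01)\le e^{-3m}$, and coefficient matrices of norm at most $0.01$ give admissible forms. The null is thus inadmissible with probability at most $2e^{-3m}$, and the alternative with probability at most $e^{-2m}$. This suffices for Lemma 1, since $m\ge200\ell$.

(ii) *The two mixtures.* Let $Z$ be the $2n\times m$ matrix whose rows are the observations of $z_1$ followed by those of $z_2$. Define $Y$ likewise, and put
$$J=\frac12\begin{pmatrix}I_n&I_n\\I_n&I_n\end{pmatrix},\qquad\Delta=ZZ^{\mathsf T}/m-I-J,\qquad W=I+tZZ^{\mathsf T}/m.$$
Let $\Delta_0$ retain the two diagonal $n\times n$ blocks of $\Delta$. Under $P$, the columns of $Z$ are independent $N(0,I+J)$. By (3), given $Z$, the columns of $Y$ are independent $N(0,W_0)$ with
$$W_0=(1+t)I+t\Delta_0 .$$

Under $Q$, before the signs are applied, the joint density of $(Z,Y)$ is proportional to
$$p(Z)\,e^{\kappa\|JZ\|_F^2/4}\prod_{k=1}^m\varphi_W(Y_k)\,e^{-\beta Y_k^{\mathsf T}JY_k/2}.$$
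Here $p$ is the null density of $Z$ and $\varphi_W$ is the $N(0,W)$ density. This follows by integrating $\exp(-\|Y-Z\Lambda\|_F^2/2)$ against $\nu$. Given $Z$, the columns $Y_k$ are thus independent $N(0,W_1)$, with $W_1=(W^{-1}+\beta J)^{-1}$.

Let $\gamma_1,\dots,\gamma_n$ be the eigenvalues of $Z_+Z_+^{\mathsf T}/(2m)$, where $Z_+$ holds the observations of $z_+$. Integrating out $Y$ leaves the factor
$$\det(I+\beta JW)^{-m/2}=\prod_i(1+\beta+2\beta t\gamma_i)^{-m/2}\ \propto\ \prod_i\{1+\kappa(\gamma_i-1)\}^{-m/2}.$$
Since $\|JZ\|_F^2=2m\sum_i\gamma_i$, the density of $Z$ under $Q$ is proportional to $p(Z)e^V$, where
$$V=\frac m2\sum_{i=1}^n\psi\{\kappa(\gamma_i-1)\}\ge0,\qquad\psi(x)=x-\log(1+x).$$

(iii) *The law of $Z$.* Let $\eta=\sqrt m\max_i|\sqrt{\gamma_i}-1|$. The singular value bound gives $P(\eta>x)\le2e^{-x^2/8}$ for $x\ge2\sqrt n$. Also $|\gamma_i-1|\le\eta(2\sqrt m+\eta)/m$, and $\psi(x)\le\min(x^2,|x|)$ for $x\ge-1/2$. By (9),
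$$V\le\tfrac92n\kappa^2\eta^2\le18c\,\eta^2/n\quad(\eta\le\sqrt m),\qquad V\le\tfrac32n\kappa\eta^2\le\eta^2/16\quad(\eta>\sqrt m).$$
Integrating the tail bound gives, for small $c$,
$$\mathrm E_Pe^V\le\mathrm E_Pe^{18c\eta^2/n}+4e^{-m/16}\le1.01.$$
The density ratio of the two laws of $Z$ is therefore at least $1/1.01$, and their total variation distance is at most $0.01$.

The event $\mathcal E=\{\|\Delta\|\le C\sqrt{n/m}\}$ has $P$-probability at least $0.99$ for an absolute constant $C$. Define $\tilde Q$ by drawing $Z$ from $P$, and then $Y$ from $Q(\cdot\mid Z)$ on $\mathcal E$ and from $P(\cdot\mid Z)$ otherwise. Then $\mathrm{TV}(Q,\tilde Q)\le0.02$.

(iv) *The law of $Y$ given $Z$.* Let $\bar W=(1+t)I+tJ=W-t\Delta$. The choice of $\beta$ gives $(\bar W^{-1}+\beta J)^{-1}=(1+t)I$. By the resolvent identity,
$$W_1=(1+t)I+t(I+\beta WJ)^{-1}\Delta(I+\beta J\bar W)^{-1}.$$
On $\mathcal E$, this differs from $(1+t)I+t\Delta$ by at most $Ct^2\sqrt{n/m}$ in operator norm.

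Write $W_0^{-1/2}W_1W_0^{-1/2}=I+F_0+F_1$, where $F_0$ is block diagonal and $F_1$ has zero diagonal blocks. On $\mathcal E$ both have operator norm at most $Ct$, and
$$\|F_0\|_F^2\le Ct^4n^2/m,\qquad\|F_1\|_F^2\le Ct^2n^2/m.$$
After the signs are applied, the columns $W_0^{-1/2}Y_k$ are conditionally independent, each an equal mixture of $N(0,I+F_0\pm F_1)$. As $\mathrm{tr}(F_0F_1)=0$, (6) bounds $1+\chi^2$ for one column by
$$\exp\{\tfrac12\|F_0\|_F^2+(\|F_0\|_F^2+\|F_1\|_F^2)^2\}\cosh(\tfrac12\|F_1\|_F^2).$$
Multiplying over the $m$ columns, averaging over $Z$ and using (9),
$$1+\chi^2(\tilde Q,P)\le\exp(Ct^4n^2+Ct^4n^4/m)\le e^{\ell/500}.$$

Lemma 1 now gives $\mu_G^2\ge c\min(\sqrt{K\ell}/n^2,1/n)$ for $K\ge400n$. For $K<400n$, (7) gives $\mu_G^2\ge c\sqrt{K\ell}/n_*$, which is at least $c/n$ if $K>n^2/\ell$. Together with (8), this proves the proposition. □

For the upper bounds we need the size of the noise in (2). Put $\sigma_b=\sqrt{b+K}/b$, and note that $\sigma_n^2\le2K/n_*$.

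**Lemma 2.** *For fixed $u,v$ and $1\le r\le b$,*
$$[\langle v,\xi(u)\rangle]_r\le C\sigma_b\sqrt r\,(1+|u|_\infty)|v|.$$
*If also $\log K\le b$, then $[\xi(u)]_r\le C\sigma_b\sqrt{K+r}\,(1+|u|_\infty)$.*

*Proof.* Let $\mathbf X,\mathbf X'$ be the data matrices of the two batches, and let $\mathrm{col}(B)$ be the largest column norm of $B$. For a fixed square matrix $B$, Gaussian concentration gives
$$\big[\|\mathbf XB\|_F\big]_{2r}\le C\sqrt b\,\|B\|_F,\quad\big[\|\mathbf X\|\big]_{2r}\le C\sqrt{b+K},\quad[\mathrm{col}(\mathbf XB)]_{2r}\le C\sqrt b\,\mathrm{col}(B).\tag{10}$$
Only the last bound, a maximum over at most $CK$ columns, needs $\log K\le b$.

We bound $\zeta=\mathcal D\{(\hat\Sigma-\Sigma)B\}$ by the usual Gaussian decoupling. Let $\tilde{\mathbf X}$ be an independent copy of $\mathbf X$. A rotation by $\pi/4$ shows that $\mathbf X^{\mathsf T}\mathbf X-\tilde{\mathbf X}^{\mathsf T}\tilde{\mathbf X}$ has the law of $\mathbf X^{\mathsf T}\tilde{\mathbf X}+\tilde{\mathbf X}^{\mathsf T}\mathbf X$. By Jensen's inequality, $[\langle v,\zeta\rangle]_r$ and $[\zeta]_r$ are at most twice the same quantities for $\tilde\zeta=b^{-1}\mathcal D(\mathbf X^{\mathsf T}\tilde{\mathbf X}B)$.

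Given $\tilde{\mathbf X}$, the vector $\tilde\zeta$ is centered Gaussian of dimension at most $CK$, and
$$\mathrm{Var}(\langle v,\tilde\zeta\rangle\mid\tilde{\mathbf X})\le Cb^{-2}\|\tilde{\mathbf X}BA(v)\|_F^2\le Cb^{-2}\mathrm{col}(\tilde{\mathbf X}B)^2|v|^2.$$
The second inequality uses the bounded number of non-zero entries in each column of $A(v)$. With (10) we obtain
$$[\langle v,\zeta\rangle]_r\le C\sqrt{r/b}\,\|BA(v)\|_F,\qquad[\zeta]_r\le C\sqrt{(K+r)/b}\;\mathrm{col}(B).\tag{11}$$

Since $A(u)$ is antisymmetric and $\mathcal D(B^{\mathsf T})=-\mathcal D(B)$,
$$\xi(u)=\mathcal D\big\{(\hat\Sigma-\Sigma)(A(u)\hat\Sigma'-2\Pi)\big\}+\mathcal D\big\{(\hat\Sigma'-\Sigma)A(u)\Sigma\big\}.$$
The factors $\Pi$ and $A(u)\Sigma$ have operator norm at most $C(1+|u|_\infty)$, so (11) applies to them directly. For $B=A(u)\hat\Sigma'$ we apply (11) conditionally on $\mathbf X'$, and use
$$\|BA(v)\|_F\le Cb^{-1}|u|_\infty\|\mathbf X'\|\,\|\mathbf X'A(v)\|_F,\qquad\mathrm{col}(B)\le Cb^{-1}|u|_\infty\|\mathbf X'\|\,\mathrm{col}(\mathbf X').$$
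By (10) and the Cauchy–Schwarz inequality, their $[\cdot]_r$ norms are at most $C|u|_\infty|v|\sqrt{1+K/b}$ and $C|u|_\infty\sqrt{1+K/b}$. Both claims follow. □

*Proof of Proposition 2.* It suffices to show that, with probability at least $3/4$,
$$\big|w(h,g,S)-|\omega_g|^2\big|\le\tfrac14|\omega_g|^2+\tfrac18K\mu^2\tag{12}$$
for all $h$, all candidates $S\supseteq\mathrm{ne}(h)$ and all $g\in S$. Indeed, if $g\notin\mathrm{ne}(h)$, then $S_0=\mathrm{ne}(h)$ makes Step 2 omit the edge. If $g\in\mathrm{ne}(h)$, then for every $S_0$ the set $S=S_0\cup\mathrm{ne}(h)$ has $w\ge5K\mu^2/8$, and the edge is kept.

There are at most $H^{2d+2}$ triples $(h,g,S)$. By Markov's inequality, a variable exceeds $e^a$ times its $[\cdot]_\ell$ norm with probability at most $H^{-a}$. Bounds in $[\cdot]_\ell$ on boundedly many variables per triple therefore hold simultaneously, up to a constant factor, with probability at least $3/4$.

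*Fused class.* Let $\hat\Gamma$ be the linear part of $\hat f$, let $1_g$ be the indicator of $\mathcal I_g$, and put $v_g=1_g/|1_g|$. Then $(\hat\Gamma-\Gamma)v_g=\{\xi(1_g)-\xi(0)\}/|1_g|$, with $|1_g|\ge\sqrt K$. As $|\omega|_\infty\le M$, Lemma 2 gives, on the simultaneous event,
$$\|\mathcal P(\hat\Gamma-\Gamma)\mathcal P\|\le C\sqrt{\ell/n_*}\le\tfrac12M^{-2},\qquad|\mathcal P\xi(\omega)|\le C\sqrt{K\ell/n_*}.$$
The system is then non-singular, and $\mathcal P\hat\Gamma\mathcal P(\hat u-\omega)=-\mathcal P\xi(\omega)$. Hence $|\hat u-\omega|^2\le CK\ell/n_*$. The left side of (12) is at most $|\omega_g|^2/4+5|\hat u-\omega|^2$, so (12) holds when $\mu^2\ge C\ell/n_*$.

*Group class.* Put $R=I-M^{-2}\Gamma$, so that $\|R\|\le\delta^2$. By (2),
$$u_s-\omega=-R^s\omega-M^{-2}\sum_{j=1}^sR^{s-j}\xi_j(u_{j-1}).\tag{13}$$
Let $r=\log(Hn^2)$. Since $T\le C\log n$, condition (5) with small $c_0$ implies, for all $j$,
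$$\max(\ell,\log K)\le r\le b_j,\qquad\sigma_{b_j}\le16(T-j+1)^2\sigma_n,\qquad\sqrt r\,\sigma_{b_j}\le C\sqrt{c_0}.$$
It also implies $|\omega|\le C\sqrt K\le Cn\le C\delta^{-T}$.

Set $a_s=1+\big[|u_s|_\infty\big]_r$. Apply Lemma 2 to each coordinate of each summand of (13), conditionally on the earlier batches. Passing to the maximum over the coordinates costs a factor $(CK)^{1/r}\le C$. Thus
$$a_s\le C_1\delta^{s-T}+C\sqrt{c_0}\sum_{j=1}^s\delta^{2(s-j)}a_{j-1},\qquad0\le s\le T.$$
For small $c_0$, induction gives $a_s\le2C_1\delta^{s-T}$. It follows that
$$\sum_{j=1}^T\delta^{2(T-j)}\sigma_{b_j}a_{j-1}\le C\sigma_n\sum_{i\ge0}(i+1)^2\delta^i\le C\sigma_n.$$
The bias satisfies $|R^T\omega|\le C/n\le C\sigma_n$. Applying Lemma 2 to (13) again, now with moments of order $\ell$, gives
$$[\langle v,\hat u-\omega\rangle]_\ell\le C\sigma_n\sqrt\ell\,|v|,\qquad[\hat u-\omega]_\ell\le C\sigma_n\sqrt{K+\ell}.$$

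Let $e=\hat u_g-\omega_g$ and $e'=\hat u'_g-\omega_g$, which are independent. Then $w-|\omega_g|^2=\langle\omega_g,e+e'\rangle+\langle e,e'\rangle$. Conditioning on $e$ in the last term,
$$\big[w-|\omega_g|^2\big]_\ell\le C\sigma_n\sqrt\ell\,|\omega_g|+C\sigma_n^2\sqrt{\ell(K+\ell)}.$$
On the simultaneous event, the left side of (12) is thus at most $|\omega_g|^2/4+C\sigma_n^2(\ell+\sqrt{K\ell})$. Since $\sigma_n^2\le2K/n_*$, (12) holds when $\mu^2\ge C(\ell+\sqrt{K\ell})/n_*$. □

*Proof of Proposition 3.* The scales are now independent. Let $S\supseteq\mathrm{ne}(h)$, and let $\Sigma^{(k)}$ be the block of $\Sigma$ at scale $k$, of order $p_k\le(2d+1)L$. For $(i,j)\in\mathcal I_g$ at that scale, let $D_{ij}$ and $D'_{ij}$ be the $(i,j)$ cofactors of its empirical versions from two batches of size $b=\lfloor n/2\rfloor$. By the Cauchy–Binet formula,
$$\mathrm ED_{ij}=\omega_{ij}\det\Sigma^{(k)}\prod_{a=0}^{p_k-2}(1-a/b).$$
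Also $\mathrm{Var}(D_{ij})\le C/n$, as $D_{ij}$ is a polynomial of bounded degree in boundedly many empirical covariances.

Hence $w=\sum_{\mathcal I_g}D_{ij}D'_{ij}$ has mean between $c|\omega_g|^2$ and $C|\omega_g|^2$. By independence across scales, its variance is at most $C(|\omega_g|^2/n+K/n^2)$. A Gaussian polynomial $Z$ of degree $a$ satisfies $[Z]_r\le(r-1)^{a/2}[Z]_2$ for $r\ge2$ (Janson, 1997, Chapter 5). Therefore
$$[w-\mathrm Ew]_{2\ell}\le C\ell^C(|\omega_g|/\sqrt n+\sqrt K/n).$$
By the preceding union bound, Step 2 with this statistic and cut-off $cK\mu^2/2$ succeeds when $K\mu^2\ge C\ell^C\sqrt K/n$, for a larger $C$. □

## 7 Discussion

With unrestricted between scale edges inside each region, the thresholds are governed by the effective sample size $n\min(n,K)$: for all $K$ in the fused class, and under (5) in the group class. In the fused class an edge has one parameter, so its threshold levels off at $K\asymp n$. In the group class the number of parameters per edge keeps growing after that point, and the threshold rises.

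The lower bounds need between scale edges in only two regions of each triple. In Prior C some edges vanish at about half of the scales. Giving those entries arbitrarily small non-zero values changes the laws arbitrarily little, so Proposition 1 also holds if every edge of the region graph must be present at every scale.

Three questions remain open. We have no matching upper bound for $\mu_G$ outside (5), and do not know whether it approaches a constant as $K\to\infty$. Priors B and C use dense between scale blocks, so sparsity of these blocks might permit a larger gain. Finally, the upper bounds are attained by the algorithm of Section 4, and we have not shown that msJGL itself attains them.
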